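# Refining Coarse State Aggregations in Average Reward Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ε-aggregation of an average reward Markov decision process (MDP) can be completely wrong when the mixing time is large. We ask how many blocks it takes to repair it. For fixed ε and a fixed action set, every total variation ε-partition with $m$ blocks has a refinement with $O(m^2\log^2 H/\delta)$ blocks that preserves the optimal average reward up to $\delta$. Here $H$ is the bias span, which is at most the mixing time. This bound is optimal. For adequate pseudometrics the answer is $\Theta(H/\delta)$ instead, already for three blocks. We also show that, given the coarse total variation partition, a $\delta$-optimal policy can be computed in time linear in the size of the MDP and polylogarithmic in its mixing time.

## 1 Introduction

State aggregation replaces an MDP by a smaller one whose states are blocks of similar states. For discounted rewards the resulting error was bounded in [2, 3]. Ortner [1] treated average rewards. If states within distance ε in the total variation pseudometric $d_v$ are merged, the error is at most of order $\varepsilon\kappa_{\mathcal M}$, where $\kappa_{\mathcal M}$ is the mixing time. He also showed that for every ε the error can be close to 1. Ortner, Maillard and Ryabko [4] replaced the mixing time by the diameter and proved a matching lower bound. These results suggest that an ε-partition is worthless for a slowly mixing MDP. The only remedy they offer is to decrease ε, which may leave nothing but singletons.

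Here we ask what it costs to *repair* a failed ε-aggregation. Into how many pieces must its blocks be cut until the optimal average reward is correct up to $\delta$? The known general method is to group states by their values on a uniform grid (cf. [5–8]). In our setting this takes about $|A|H/\delta$ blocks, where $H\le\kappa_{\mathcal M}$ is the bias span. We show that an ε-partition with $m$ blocks reduces the factor $H$ to $m^2\log^2H$ (for fixed ε and $A$), and in general no further. The parameter ε need not be small, as it suffices that the transition distributions in a block have some mass in common. The second notion of similarity in [1], that of adequate pseudometrics, gives no such reduction.

Sect. 2 fixes the notation. The refinement is constructed in Sect. 3, and Sect. 4 contains the lower bounds. As the construction uses the solution of the MDP, we show in Sect. 5 how the coarse partition also helps to solve the MDP and to find a good refinement. Some open problems conclude the paper.

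## 2 Preliminaries

Let $\mathcal M=\langle S,A,p,r\rangle$ be a finite MDP with transition probabilities $p_a(s,s')$ and mean rewards $r_a(s)\in[0,1]$. As in [1], we assume that $\mathcal M$ is *ergodic*, so that each policy $\pi:S\to A$ induces an irreducible chain, with stationary distribution $\mu_\pi$ and average reward $\rho_\pi(\mathcal M)$. For $u:S\to\mathbb R$ we write $\mathrm{sp}(u):=\max u-\min u$ and

$$p_au(s):=\sum_{s'}p_a(s,s')u(s'),\qquad \mathrm{res}_u(s,a):=r_a(s)+p_au(s)-u(s).$$

Averaging with respect to $\mu_\pi$ gives

$$\min_s \mathrm{res}_u(s,\pi(s))\;\le\;\rho_\pi(\mathcal M)\;\le\;\max_s \mathrm{res}_u(s,\pi(s)).\tag{1}$$

Each policy has a *bias* $h_\pi$, for which both inequalities are equalities. The same holds for randomized policies, with residuals averaged over the actions. The Bellman equations [9] provide an optimal policy $\pi^*$, with average reward $\rho^*$ and bias $h$, such that

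$$\mathrm{res}_h(s,a)\le\rho^*=\mathrm{res}_h(s,\pi^*(s))\quad\text{for all }s,a.\tag{2}$$

The *mixing time* of a chain is Kemeny's constant $\kappa=\sum_{s'}m_{ss'}\mu(s')$, where $m_{ss'}$ is the mean first passage (or return) time. Let $\kappa_{\mathcal M}$ be its maximum over all deterministic policies.

**Lemma 1.** *For each randomized policy $\pi$, $\mathrm{sp}(h_\pi)\le\kappa_{\mathcal M}$.*

*Proof.* The difference $h_\pi(s)-h_\pi(s')$ is the expected sum of $r-\rho_\pi$ on the way from $s$ to $s'$, so it lies in $[-\rho_\pi m_{ss'},(1-\rho_\pi)m_{ss'}]$. Averaging over $s'$ with respect to $\mu_\pi$ shows that $\mathrm{sp}(h_\pi)$ is at most the mixing time $\kappa$ of $\pi$ (cf. [10]).

By [11], $\kappa=1+W_2/W_1$. Here $W_j$ sums, over all spanning forests of $j$ trees directed towards their roots, the product of the transition probabilities on the edges. Each $W_j$ is affine in each row of the transition matrix, and $W_1>0$. Hence $\pi$ can be made deterministic state by state without decreasing $\kappa$. □

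**Definition 1.** *Given a partition $\widehat S$ of $S$ and weights $w:S\to(0,\infty)$, the* aggregated MDP *$\widehat{\mathcal M}_w$ has state space $\widehat S$ and*

$$\widehat r_a(B):=\sum_{s\in B}\frac{w(s)}{w(B)}\,r_a(s),\qquad \widehat p_a(B,B'):=\sum_{s\in B}\frac{w(s)}{w(B)}\sum_{s'\in B'}p_a(s,s').$$

The aggregated MDP $\widehat{\mathcal M}$ of [1] is the case $w\equiv1$. A policy $\pi$ on $\widehat S$ extends to a policy $\pi^e$ on $S$ that is constant on blocks.

We will use the following description of $\widehat{\mathcal M}_w$ under $\pi$. Draw a block from the stationary distribution, a state $Y$ in this block proportionally to $w$, and a successor $Z$ of $Y$ in $\mathcal M$ under $\pi^e$. Then

$$\rho_\pi(\widehat{\mathcal M}_w)=\mathbb E\,r_{\pi^e(Y)}(Y),\quad\text{and the blocks of $Y$ and $Z$ have the same distribution.}\tag{3}$$

## 3 Repairing an ε-Aggregation

### 3.1 Overlap and Width

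For constants $c_r,c_p>0$, the pseudometric of [1, 3] is

$$d_v(s,s'):=\max_a\big\{c_r|r_a(s)-r_a(s')|+c_p\|p_a(s,\cdot)-p_a(s',\cdot)\|_1\big\}.$$

In an *ε-partition*, states in the same block have distance less than ε. The additional minimality condition of [1] can always be met by merging blocks and plays no role here. Our upper bound needs less than an ε-partition.

**Definition 2.** *The* overlap *of two pairs $(s,a),(s',a')$ is $\sum_{s''}\min\{p_a(s,s''),p_{a'}(s',s'')\}$. For $\alpha\in(0,1]$, the* α-width *of a set of pairs is the largest size of a subset in which any two pairs have overlap less than $\alpha$. The* α-width of a partition *$\{S_1,\dots,S_m\}$ is the sum of the α-widths of the sets $S_i\times A$.*

*Example 1.* Let $\varepsilon<2c_p$ and $\alpha=1-\varepsilon/(2c_p)$. An ε-partition with respect to $d_v$ with $m$ blocks has α-width at most $m|A|$, since each set $S_i\times\{a\}$ has α-width 1.

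*Example 2.* If the vectors $p_a(s,\cdot)$ span a space of dimension $d$, then $\{S\}$ has $\frac1{2d}$-width at most $d$. Indeed, let $q_0,\dots,q_d$ be distributions with pairwise overlap below $\frac1{2d}$, and partition $S$ into sets $E_j$ on which $q_j$ is largest. The matrix $(q_i(E_j))$ is strictly diagonally dominant, so the $q_i$ are linearly independent.

### 3.2 An Upper Bound on the Number of Blocks

For $H\ge1$, $\delta\in(0,1]$ and a bound $k$ on the α-width, we set

$$L:=\lfloor\log_2H\rfloor+1,\qquad \eta:=\frac{\alpha\delta}{12kL}.\tag{4}$$

**Theorem 1.** *Let $\mathrm{sp}(h)\le H$. Each partition of α-width at most $k$ has a refinement with at most*

$$\frac{120\,|A|\,k^2L^2}{\alpha\delta}$$

*blocks, on each of which $\pi^*$ is constant, such that for all weights $w$,*

*(i) $\rho_\pi(\widehat{\mathcal M}_w)\le\rho^*+\delta$ for each policy $\pi$ on $\widehat{\mathcal M}_w$,*

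*(ii) $\rho_{\pi^*}(\widehat{\mathcal M}_w)\ge\rho^*-\delta$.*

We will round the bias on a geometric grid around $k$ points. Far from these points the rounding error is large. We pay for it by applying a concave function to the bias, which creates enough slack in (2) at just these places.

Given $u:S\to\mathbb R$, call $x\in\mathbb R$ an *anchor* of $(s,a)$ if both $\{u\le x\}$ and $\{u\ge x\}$ have probability at least $\alpha/2$ under $p_a(s,\cdot)$. Anchors lie between $\min u$ and $\max u$.

**Lemma 2.** *For a set of pairs of α-width $k$ there are at most $k$ numbers among which each of the pairs has an anchor.*

*Proof.* The anchors of a pair form a compact interval that contains the median of $u$. Suppose that $t$ lies above the interval of a distribution $q$ and below that of $q'$. Then $q(u\ge t)<\alpha/2$ and $q'(u\le t)<\alpha/2$, so the overlap is less than $\alpha$. Thus at most $k$ of the intervals are pairwise disjoint.

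Now select the smallest right endpoint, discard all intervals containing it, and repeat. The intervals whose endpoints are selected are pairwise disjoint, so at most $k$ points are selected. □

**Lemma 3.** *Let $\mathrm{sp}(u)\le H$, and let $\mathcal X$ be a set of at most $k$ numbers that contains an anchor $x_{s,a}$ of each pair. Put*

$$D_a(s):=\sum_{s'}p_a(s,s')\,|u(s')-x_{s,a}|.$$

*There is a concave function $\varphi$ with slopes in $[1-\frac\delta2,1+\frac\delta2]$ such that $f:=\varphi\circ u$ has the following property. If $s\in S$, $\rho\in[0,1]$, and $\lambda$ is a distribution on $A$ with $\Delta:=\rho-\sum_a\lambda_a\mathrm{res}_u(s,a)\ge0$, then*

$$\sum_a\lambda_a\big(\mathrm{res}_f(s,a)+\eta D_a(s)\big)\;\le\;\rho+\frac\delta2+\eta-\frac\Delta2.\tag{5}$$

*Proof.* Let $\Theta$ consist of the numbers $x$ and $x\pm2^j$ with $x\in\mathcal X$ and $0\le j<L$. As $|\Theta|\le3kL$, the function

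$$\varphi(t):=t-\frac{\delta}{6kL}\sum_{\theta\in\Theta}|t-\theta|$$

is concave and has the claimed slopes. Fix a pair $(s,a)$, write $x=x_{s,a}$ and $z=p_au(s)$, and let $\mathbb E$ refer to $p_a(s,\cdot)$. By Jensen's inequality,

$$J(\theta):=\mathbb E|u-\theta|-|z-\theta|\ge0.$$

Further, $D_a(s)=|z-x|+J(x)$. If $z-x>1$, choose $0\le j<L$ with $2^j\le z-x<2^{j+1}$ and put $\theta=x+2^j$. Since $\theta\le z$ and $x$ is an anchor,

$$J(\theta)=2\,\mathbb E(\theta-u)_+\ge\alpha2^j\ge\tfrac\alpha2|z-x|.$$

The case $z-x<-1$ is symmetric. So in all cases $D_a(s)\le1+\frac2\alpha\sum_{\theta\in\Theta} J(\theta)$, and therefore

$$\varphi(z)-p_af(s)=\frac{\delta}{6kL}\sum_{\theta\in\Theta} J(\theta)\;\ge\;\eta\,(D_a(s)-1).$$

We average this over $a$. With $\bar r=\sum_a\lambda_ar_a(s)$, the average of $z$ is $u(s)+\rho-\bar r-\Delta$. Concavity, the bounds on the slopes, and $|\rho-\bar r|\le1$ give

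$$\sum_a\lambda_a\big(p_af(s)+\eta D_a(s)\big)\le\eta+\varphi\big(u(s)+\rho-\bar r-\Delta\big)\le\eta+f(s)+\rho-\bar r+\frac\delta2-\frac\Delta2.\qquad\square$$

The use of $|t-\theta|$ to measure how much a process crosses the level $\theta$ is borrowed from Tanaka's formula for local times. We now show that the bounds (1) survive aggregation.

**Proposition 1.** *Let $\mathrm{sp}(u)\le H$. Each partition $\{S_1,\dots,S_m\}$ of α-width at most $k$ can be refined into at most $120k^2L^2/(\alpha\delta)$* cells *with the following property. For each partition $\widehat S$ that refines the cells, all weights $w$, and each policy $\pi$ on $\widehat S$,*

$$\min_s\mathrm{res}_u(s,\pi^e(s))-\delta\;\le\;\rho_\pi(\widehat{\mathcal M}_w)\;\le\;\max_s\mathrm{res}_u(s,\pi^e(s))+\delta.$$

*Proof.* Lemma 2 gives sets $\mathcal X_i$ of anchors for $S_i\times A$ with $\sum_i|\mathcal X_i|\le k$. For $s\in S_i$ choose $x(s)\in\mathcal X_i$ closest to $u(s)$, and let $d(s):=|u(s)-x(s)|$. Two states of $S_i$ belong to the same cell if they agree in $x(s)$, in whether $u(s)\ge x(s)$, and in $\lfloor\log_{1+\eta/2}(1+d(s))\rfloor$. As $\log_2(1+\eta/2)\ge\eta/2$, the number of cells is at most

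$$2k\Big(1+\frac{2(L+1)}\eta\Big)\le\frac{10kL}{\eta}=\frac{120k^2L^2}{\alpha\delta}.$$

For $s,s'$ in the same cell,

$$|u(s)-u(s')|\le\tfrac\eta2\,(1+d(s)).\tag{6}$$

Fix $\pi$, omit the actions, and let $\rho:=\max_s\mathrm{res}_u(s)$. By (1), $\rho\ge0$, and we may assume $\rho\le1$, as otherwise the upper bound is trivial. Take $f$ from Lemma 3 for $\mathcal X=\bigcup_i\mathcal X_i$, with $x_{s,a}\in\mathcal X_i$ for $s\in S_i$. Put $\Delta(s):=\rho-\mathrm{res}_u(s)$. Then

$$d(s)\le|u(s)-pu(s)|+D(s)\le1+\Delta(s)+D(s).$$

Let $\underline f(s)$ be the minimum of $f$ on the block of $\widehat S$ that contains $s$. By (6), $f-\underline f\le\eta(2+\Delta+D)$. By (3), $\mathbb Ef(Z)\ge\mathbb E\underline f(Z)=\mathbb E\underline f(Y)$. Together with (5) we obtain

$$\begin{aligned}\rho_\pi(\widehat{\mathcal M}_w)&=\mathbb E\,\mathrm{res}_f(Y)+\mathbb Ef(Y)-\mathbb Ef(Z)\\&\le\rho+\tfrac\delta2+\eta-\mathbb E\big[\tfrac12\Delta(Y)+\eta D(Y)\big]+\eta\,\mathbb E\big[2+\Delta(Y)+D(Y)\big]\\&\le\rho+\tfrac\delta2+3\eta\;\le\;\rho+\delta.\end{aligned}$$

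For the lower bound replace $r$ by $1-r$, and negate $u$ and the anchors. This preserves (6), the only property of the cells that we used. □

*Proof of Theorem 1.* Take the cells for $u=h$, split them according to $\pi^*$, and apply (2). □

**Corollary 1.** *Let $\varepsilon<2c_p$. Each ε-partition with respect to $d_v$ with $m$ blocks has a refinement with at most*

$$\frac{120\,|A|^3m^2\,(1+\log_2\kappa_{\mathcal M})^2}{(1-\varepsilon/(2c_p))\,\delta}$$

*blocks such that*

*(i) the optimal average reward of $\widehat{\mathcal M}$ differs from $\rho^*$ by at most $\delta$,*

*(ii) each policy $\pi$ that maximizes $\inf_w\rho_\pi(\widehat{\mathcal M}_w)$ satisfies $\rho_{\pi^e}(\mathcal M)\ge\rho^*-\delta$.*

*Proof.* The size and (i) follow from Theorem 1, Lemma 1 and Example 1. In (ii) the maximum is at least $\rho^*-\delta$ by Theorem 1 (ii). For $w=\mu_{\pi^e}$ the block weights $w(B)$ are stationary for $\widehat{\mathcal M}_w$ under $\pi$, so that $\rho_\pi(\widehat{\mathcal M}_w)=\rho_{\pi^e}(\mathcal M)$. □

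Choosing the policy pessimistically as in (ii) goes back to the bounded-parameter MDPs of [12]. By Example 2, Theorem 1 also applies to each MDP of rank $d$, with no coarse partition given, and yields $O(|A|d^3L^2/\delta)$ blocks.

## 4 Lower Bounds

### 4.1 The Bound of Theorem 1 is Optimal

We consider MDPs with a single action. Call a partition *δ-accurate* if the average reward of $\widehat{\mathcal M}$ is within $\delta$ of $\rho^*$. This concerns only the uniform weights of [1], and the partition need not refine any given one. Even this weak requirement forces as many blocks as Theorem 1 uses.

**Theorem 2.** *Let $k,\ell\ge1$ be integers, $\alpha\in(0,1)$, $\gamma:=\frac{1+\alpha}{1-\alpha}$, and $0<\delta\le\alpha/2048$. There is an ergodic MDP with one action and $\mathrm{sp}(h)=2k^2\gamma^{\ell+1}/\alpha$ such that*

*(i) there is a partition into $k+2$ blocks, within which rewards are equal and overlaps are at least $\alpha$,*

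*(ii) each δ-accurate partition has at least $K_0:=\dfrac{\alpha k^2\ell^2}{1024\,\delta}$ blocks.*

*Proof.* We give higher states many more copies than lower ones. Aggregation then almost always rounds the bias upwards, so that errors cannot cancel.

*The chain.* Put $m_j:=2k\gamma^j/\alpha$ and $G:=m_{\ell+1}$. Fix integers $N\ge4(K_0+2)$ and $C\ge1+2kG/\delta$. Each state has a *height* $h$. For $0\le i\le k$, *hub* $i$ consists of the states of height $iG$. For $0\le i<k$ and $1\le j\le\ell$, *stage* $(i,j)$ consists of the states of the $N$ heights

$$iG+m_j\Big(1+\alpha\,\frac{2t-N-1}{2N}\Big),\qquad t=1,\dots,N.$$

The offsets $h-iG$ in this stage have mean $m_j$ and spacing $\alpha m_j/N$, and they satisfy

$$(1-\tfrac\alpha2)\,m_j\le h-iG\le(1-\alpha)\,m_{j+1}.\tag{7}$$

In particular, different stages span disjoint intervals. There are $C^n$ states of the $n$-th smallest height. Moving to a hub or stage means choosing one of its heights uniformly, and then a state of this height uniformly. The transitions are as follows.

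- A state in stage $(i,j)$ moves with probability $(h-iG)/m_{j+1}$ to stage $(i,j+1)$, or to hub $i+1$ if $j=\ell$. Otherwise it moves to hub $i$.
- A state in hub $i$ moves to stage $(i,1)$ with probability $a_i/m_1$, to hub $i-1$ with probability $b_i/G$, and otherwise to hub $i$. Here $(a_0,b_0)=(\frac12,0)$, $(a_k,b_k)=(0,\frac12)$, and $a_i=b_i=k$ for $0<i<k$.

The reward is 0 in hub 0, 1 in hub $k$, and $\frac12$ elsewhere. The chain is irreducible, and $r+ph-h=\frac12$ in each state. So $\rho^*=\frac12$, and the height is the bias, with span $kG$.

By (7) and $2k/m_1\le1-\alpha$, all states in hub $i$ and in the stages $(i,\cdot)$ move to hub $i$ with probability at least $\alpha$. Taking these states as a block for each $i$, and separating hub 0, gives (i).

*Errors do not cancel.* Assume that there is a δ-accurate partition with $K<K_0$ blocks. Let $Y,Z$ be as in (3), and let $Y'$ be uniform in the block of $Z$. Then $Y'$ is distributed as $Y$. Hence $U:=h(Y')-h(Z)$ satisfies $\mathbb EU=\mathbb Er(Y)-\frac12\le\delta$.

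Let $T$ be the set of states of some height, and $T^-$ the set of all lower states. Given $Z\in T$, the state $Z$ is uniform in $T$. Summing over the blocks $B$,

$$\mathbb P(U<0\mid Z\in T)=\sum_B\frac{|B\cap T|}{|T|}\cdot\frac{|B\cap T^-|}{|B|}\le\frac{|T^-|}{|T|}\le\frac1{C-1}.$$

Thus the negative part of $U$ has expectation at most $kG/(C-1)\le\delta/2$, and

$$\mathbb E|U|\le2\delta.\tag{8}$$

Consequently, if $g$ is a $\lambda$-Lipschitz function of the height,

$$|\mathbb E\,g(Z)-\mathbb E\,g(Y)|\le2\lambda\delta.\tag{9}$$

*Each stage is visited often.* Let $\tau:=\mathbb P(Y\in\text{hub }k)$ and $e:=4\delta/\alpha\le\frac1{16}$. For a stage $\sigma=(i,j)$, let $g=h-iG$ in and above $\sigma$, and $g=0$ below $\sigma$. States below $\sigma$ have $h-iG\le(1-\alpha)m_j$, so by (7), $g$ is $\frac2\alpha$-Lipschitz.

A state in or above $\sigma$ moves either above $\sigma$ or to hub $i$, where $g=h-iG$ holds as well. For such a state $pg-g=ph-h$, which is $-\frac12$ in hub $k$ and 0 otherwise. A state $s$ below $\sigma$ cannot move above $\sigma$, so that $pg(s)-g(s)=m_j\,p(s,\sigma)$. Therefore (9) gives

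$$\big|m_j\,\mathbb P(Z\in\sigma)-\tfrac\tau2\big|\le e.\tag{10}$$

For $j=1$ this yields $a_i\,\mathbb P(Y\in\text{hub }i)\le\frac\tau2+e$ for all $i<k$. So $Y$ lies in some hub with probability at most $\frac52\tau+3e$. Since $k\sum_j1/m_j\le\frac14$, (10) also shows that $Z$ lies outside the hubs with probability at most $\frac\tau8+\frac e4$. The indicator of the hubs is 1-Lipschitz, so by (9),

$$1\le\big(\tfrac52\tau+3e+2\delta\big)+\big(\tfrac\tau8+\tfrac e4\big)\le3\tau+4e.$$

Hence $\tau\ge\frac14$, and (10) gives $\mathbb P(Z\in\sigma)\ge1/(16m_j)$.

*Each stage contributes to the error.* By Jensen's inequality, $\mathbb E[\,|U|\mid Z\,]$ is at least the distance from $h(Z)$ to the nearest of the $K$ block averages of $h$. Take the averages that lie in the interval spanned by $\sigma$, together with its two endpoints, and let $n_\sigma\le K+2$ be the number of these points. For $Z\in\sigma$, the distance in question is at least that from $h(Z)$ to these points.

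At most $N/4+n_\sigma\le N/2$ heights of $\sigma$ are closer than $\alpha m_j/(8n_\sigma)$ to one of the points. Given $Z\in\sigma$, all $N$ heights are equally likely. So the event $Z\in\sigma$ contributes at least $\alpha/(256n_\sigma)$ to $\mathbb E|U|$. There are $k\ell$ stages, and $\sum_\sigma n_\sigma\le K+2k\ell$. By (8) and the Cauchy–Schwarz inequality,

$$2\delta\ge\frac{\alpha}{256}\sum_\sigma\frac1{n_\sigma}\ge\frac{\alpha\,k^2\ell^2}{256\,(K+2k\ell)}.$$

Thus $K\ge2K_0-2k\ell\ge K_0$, a contradiction. □

To compare this with Theorem 1, let $\alpha\le\frac12$ and $H\ge(18k^2/\alpha)^2$, and take the largest $\ell$ for which $\mathrm{sp}(h)\le H$. Then $\gamma^\ell\ge\sqrt H$ and $\ln\gamma\le3\alpha$, so $\ell\ge\ln H/(6\alpha)$. In this range, and for $\delta\le\alpha/2048$, the worst case number of blocks for one action and α-width $k+2$ is therefore

$$\Theta\Big(\frac{k^2\log^2H}{\alpha\,\delta}\Big),$$

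with absolute constants. For fixed $\varepsilon<2c_p$, the choice $\alpha=1-\varepsilon/(4c_p)$ makes the partition in (i) an ε-partition with respect to $d_v$. So the order $m^2\log^2H/\delta$ is optimal for each fixed ε as well, once $H/m^4$ and $1/\delta$ are sufficiently large.

### 4.2 Why Adequate Pseudometrics Do Not Help

We recall the definitions of [1] for the case of one action. Given a pseudometric $d$, a set is *t-maximal* if it is maximal among the sets in which all distances are less than $t$. An ε-partition is *consistent* if its blocks are ε-maximal. The pseudometric is *adequate* if for each $t>0$, $d(s,s')<t$ implies $c_r|r(s)-r(s')|<t$ and $c_p|p(s,B)-p(s',B)|<t$ for all $t$-maximal sets $B$.

**Theorem 3.** *For each $\varepsilon>0$ there is a $c>0$ such that the following holds for all $H\ge1/c$ and $0<\delta\le2^{-12}$. Some ergodic MDP with one action and $\mathrm{sp}(h)\le H$ has a consistent ε-partition into three blocks with respect to an adequate pseudometric, while each δ-accurate partition has at least $cH/\delta$ blocks.*

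*Proof.* Take the chain of Theorem 2 with $\alpha=\frac12$ and $\ell=1$. Replace $p$ by $(1-\lambda)I+\lambda p$, where $\lambda\in(0,1)$ and $\lambda c_p<\varepsilon$. Each aggregated chain changes in the same way, so no stationary distribution changes. Hence $k^2/(2048\delta)$ blocks are still necessary. The span becomes $36k^2/\lambda$, and we take the largest $k$ for which this is at most $H$.

For $s\ne s'$ let $d(s,s'):=\lambda c_p$ if the rewards are equal, and $d(s,s'):=\max\{c_r,\varepsilon\}$ otherwise. For $t\le\lambda c_p$ adequacy is trivial. For $\lambda c_p<t\le\max\{c_r,\varepsilon\}$, which includes $t=\varepsilon$, the $t$-maximal sets are the three classes of equal reward. Two states in one class enter any given class with probabilities that differ by at most $\lambda$, as required. For larger $t$ we have $c_r<t$, and $S$ is the only $t$-maximal set. □

This order is attained without any assumption. If states are grouped by $\lfloor h/\delta\rfloor$, then (3) gives $|\mathbb Eh(Y)-\mathbb Eh(Z)|\le\delta$, so the partition is δ-accurate. Thus the two notions of similarity in [1] have similar error bounds, but their costs of repair differ exponentially.

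## 5 Computing a Policy and a Refinement

We count arithmetic operations and comparisons. A *sweep* stands for a number of operations linear in the number of nonzero transition probabilities, which is the cost of one step of value iteration.

**Theorem 4.** *Let a partition $\{S_1,\dots,S_m\}$ be given such that any two pairs in the same set $S_i\times\{a\}$ have overlap at least $\alpha$. Let a number $H\ge\kappa_{\mathcal M}$ be given, and put $k:=m|A|$ and $\Lambda:=\log\frac{2kH}{\alpha\delta}$. There is a deterministic algorithm that uses*

$$O\Big(\frac{k^2\Lambda^3}{\alpha\delta}\Big)\text{ sweeps and }(k\Lambda)^{O(1)}\text{ further operations}$$

*and finds a policy $\pi^\circ:S\to A$ with $\rho_{\pi^\circ}(\mathcal M)\ge\rho^*-\delta$. It also finds a refinement with $O(|A|k^4\Lambda^4/(\alpha\delta)^2)$ blocks for which (i) and (ii) of Theorem 1 hold with $\pi^\circ$ in place of $\pi^*$.*

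We reduce the MDP to a convex problem in $k+1$ variables. With $\eta$ as in (4), let $\beta:=\eta/2$, $R:=2H$, and $T:=2\lceil\log_{1+\beta}(R/\delta)\rceil$. A vector $y\in\mathbb R^k$ has one coordinate for each set $S_i\times\{a\}$, and $y_{s,a}$ denotes the coordinate that belongs to $(s,a)$. For $(y,\rho)$ in the box $Q:=[0,R]^k\times[0,2]$, put $g_0:=0$ and

$$g_{t+1}(s):=\max_a\big\{r_a(s)-\rho+p_ag_t(s)+\beta\,|p_ag_t(s)-y_{s,a}|\big\}.\tag{11}$$

Finally, let $F(y,\rho):=\max_sg_T(s)$ and $\Phi(y,\rho):=\rho+(F(y,\rho)-R)_+$.

**Lemma 4.** *For each $(y,\rho)\in Q$, a fixed convex combination $u$ of $g_1,\dots,g_T$ satisfies $\mathrm{res}_u(s,a)\le\Phi(y,\rho)+\delta$ for all $s,a$. In particular, $\Phi\ge\rho^*-\delta$.*

*Proof.* Let $\omega_t:=(1+\beta)^{\min\{t,T-t\}}$ and $\Omega:=\sum_{t=1}^T\omega_t\ge R/\delta$. Put $u:=\frac1\Omega\sum_{t=1}^T\omega_tg_t$. As $|\omega_t/\omega_{t+1}-1|\le\beta$, (11) implies

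$$\omega_{t+1}g_{t+1}(s)\ge\omega_{t+1}(r_a(s)-\rho)+\omega_t\,p_ag_t(s)+(\omega_{t+1}-\omega_t)\,y_{s,a}.$$

Sum over $0\le t<T$. Since $\omega_0=\omega_T=1$, the terms with $y$ cancel, and we get

$$\mathrm{res}_u(s,a)\le\rho+p_ag_T(s)/\Omega\le\Phi(y,\rho)+\delta.$$

The last claim follows from (1). □

Call a pair $(q,q')$ of nonnegative functions on $S\times A$ a *flow* if $|q'-q|\le\beta q$ and, for some distribution $\nu$ on $S$ and all $s$,

$$\sum_aq(s,a)\le\nu(s)+\sum_{s',a}q'(s',a)\,p_a(s',s).\tag{12}$$

Flows form a convex set. The *payoff* of a flow is the affine function

$$P(y,\rho):=\sum_{s,a}\Big(q(s,a)\big(r_a(s)-\rho\big)+\big(q(s,a)-q'(s,a)\big)\,y_{s,a}\Big).$$

**Lemma 5.** *For each point of $Q$ one can compute in $O(T)$ sweeps a flow whose payoff is at most $F$ on $Q$ and equals $F$ at this point.*

*Proof.* Run (11) at the given point, and record for each $t$ and $s$ a maximizing action $a$ and a factor $\theta\in\{1-\beta,1+\beta\}$ with

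$$g_{t+1}(s)=r_a(s)-\rho+\theta\,p_ag_t(s)+(1-\theta)\,y_{s,a}.$$

At every other point of $Q$, the same relation holds with "$\ge$". Place unit mass at level $T$ on a state that maximizes $g_T$. A mass $n$ in state $s$ at level $t+1$ adds $n$ to $q(s,a)$, adds $\theta n$ to $q'(s,a)$, and sends $\theta n\,p_a(s,\cdot)$ to level $t$. This gives a flow, the slack in (12) being the mass at level 0. Unrolling the recorded relations proves the claim about its payoff. □

**Lemma 6.** *Let $\mathrm{sp}(u)\le H$ and $\rho\in[0,1]$. There is a $y\in[0,R]^k$ such that $P(y,\rho+\delta)\le R$ for each flow that satisfies $\sum_aq(s,a)(\mathrm{res}_u(s,a)-\rho)\le0$ in all states $s$.*

*Proof.* By Lemma 2, the pairs in each set $S_i\times\{a\}$ have a common anchor. Take $\varphi$ and $f$ from Lemma 3, adding a constant so that $\min f=0$, and put $y_{s,a}:=\varphi(x_{s,a})$. Then $f$ and $y$ take values in $[0,R]$, and $\beta|p_af(s)-y_{s,a}|\le\eta D_a(s)$.

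Multiplying (12) by $f(s)$ and summing gives $0\le R+\sum q'\,p_af(s)-\sum q\,f(s)$, where the sums run over all pairs $(s,a)$. Adding this to the payoff yields

$$\begin{aligned}P(y,\rho+\delta)&\le R+\sum q\,\big(\mathrm{res}_f(s,a)-\rho-\delta\big)+\sum(q'-q)\big(p_af(s)-y_{s,a}\big)\\&\le R+\sum q\,\big(\mathrm{res}_f(s,a)+\eta D_a(s)-\rho-\delta\big).\end{aligned}$$

The last sum is nonpositive by (5), applied in each state with $\lambda$ proportional to $q(s,\cdot)$. □

For the proof of Theorem 4 we also need Vaidya's cutting plane method.

**Theorem 5 (Vaidya [13], see also [14, Sect. 2.3]).** *Let $\Phi$ be a convex function on a box or simplex of dimension $n$ with $|\Phi|\le V$, where $V\ge2\delta$. There is a deterministic algorithm that asks for the value and a subgradient of $\Phi$ at $N=O(n\log(nV/\delta))$ points, at one of which $\Phi$ is within $\delta$ of its minimum. It uses $N^{O(1)}$ further operations.*

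*Proof of Theorem 4.* We achieve accuracy $8\delta$, which suffices after rescaling $\delta$.

By Lemma 5, $\Phi$ is convex. At each point, $O(T)$ sweeps give a supporting affine function, which is either $\rho$ or $\rho+P-R$ for a payoff $P$. On $Q$, these payoffs and all $g_t$ are bounded in absolute value by $T(1+\beta)^T(2+R)=e^{O(\Lambda)}$. So Theorem 5 applies with $N=O(k\Lambda)$, and it takes $O(NT)=O(k^2\Lambda^3/(\alpha\delta))$ sweeps.

By (2), the condition of Lemma 6 with $u=h$ and $\rho=\rho^*$ holds for all flows. Hence $\min\Phi\le\rho^*+\delta$. At the best point queried, Lemma 4 therefore provides a function $u^+$ with $\mathrm{res}_{u^+}\le\rho^*+3\delta$.

Let $\Phi'$ be the maximum of the $N$ supporting functions. All answers given to the algorithm are also valid for $\Phi'$, and all reported values are at least $\rho^*-\delta$. Thus Theorem 5 implies $\min_Q\Phi'\ge\rho^*-2\delta$. By the minimax theorem, some convex combination of the $N$ functions is at least $\rho^*-2\delta$ on all of $Q$. The minimum over $Q$ of such a combination is concave in its coefficients and is computed coordinatewise. So Theorem 5 finds in $N^{O(1)}$ operations a combination that is at least $\rho^*-3\delta$ on $Q$. It has the form $\rho+\lambda(P-R)$, where $\lambda\in[0,1]$ and $P$ is the payoff of a flow $(q,q')$.

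Let $\pi$ be the randomized policy that chooses actions proportionally to $q(s,\cdot)$, and arbitrarily where this vector vanishes. By Lemma 1, Lemma 6 applies to this flow with $u=h_\pi$ and $\rho=\rho_\pi$. Evaluating the combination at the resulting point $(y,\rho_\pi+\delta)$ gives $\rho_\pi\ge\rho^*-4\delta$.

To remove the randomization, minimize $\Phi$ a second time, now with rewards $1-r$ and with the maximum in (11) replaced by the average under $\pi$. The proof of Lemma 4 then bounds the averaged residual. The proof of Lemma 5, with each mass split according to $\pi$ and one factor $\theta$ for each action, gives flows with $q(s,\cdot)$ proportional to $\pi(\cdot\mid s)$. Lemma 6 applies to these flows with $u=-h_\pi$ and $\rho=1-\rho_\pi$, so the new minimum is at most $1-\rho_\pi+\delta$. We thus find a function whose averaged residual for the rewards $1-r$ is at most $1-\rho_\pi+3\delta$. For the original rewards, its negative $u^-$ satisfies

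$$\max_a\mathrm{res}_{u^-}(s,a)\ge\rho_\pi-3\delta\ge\rho^*-7\delta\quad\text{for all }s.$$

Let $\pi^\circ(s)$ attain this maximum. By (1), $\rho_{\pi^\circ}(\mathcal M)\ge\rho^*-7\delta$.

Finally, $u^+$ and $u^-$ have span $e^{O(\Lambda)}$. Intersect their cells from Proposition 1 and split the result according to $\pi^\circ$. This partition has the claimed size. For all weights, Proposition 1 bounds each aggregated average reward by $\rho^*+4\delta$ from above, and that of $\pi^\circ$ by $\rho^*-8\delta$ from below. Anchors are weighted quantiles and can be selected in linear time, so the cells are found within the same bound on the number of sweeps. □

For comparison, anchored value iteration takes $O(\mathrm{sp}(h)/\delta)$ sweeps, and on general MDPs its rate for the Bellman error is optimal among methods whose steps are linear combinations of Bellman residuals [15]. Using aggregation to accelerate an iteration on the full state space goes back at least to [16]. The closest guarantee that we know is for operator splitting value iteration [17], which exploits an approximate model of a discounted MDP. Its supremum norm guarantee requires a model error of the order of the inverse horizon, whereas Theorem 4 allows any fixed total variation distance below 1. A coarse total variation grid is also used in [18], to save simulator calls at a fixed discount factor.

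## 6 Optimal Policies of the Aggregated MDP and Other Open Problems

**Optimal Policies of the Aggregated MDP.** Corollary 1 (ii) selects a policy pessimistically. We have not shown that every optimal policy of the uniformly weighted MDP $\widehat{\mathcal M}$ is nearly optimal in $\mathcal M$. Can this be achieved with polylogarithmically many blocks?

**Actions and Mixing Time.** Our lower bound has one action, so the right dependence on $|A|$ remains open. Also, it is optimal in terms of the bias span. Its many copies of states make Kemeny's constant much larger than the span, and a better bound in terms of $\kappa_{\mathcal M}$ may hold for uniform weights.

**Planning without the Partition.** Theorem 1 needs only small width, while the algorithm has to be given the overlapping blocks. It would be interesting to have a method of comparable speed that finds this structure by itself.
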